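# Locally Private Linear Contextual Bandits in Changing Environments: Three Regimes in the Number of Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the minimax regret of locally private linear contextual bandits depends on the number of arms when the contexts are chosen adaptively. With $K$ arms, dimension $d$, privacy level $\alpha\le1$ and $T\ge d^3/\alpha^2$ rounds, it equals
$$\min\{K^{1/2}d,\ K^{1/8}d^{5/4},\ d^{3/2}\}\cdot\sqrt T/\alpha$$
up to logarithmic factors. Hence the $d^{3/2}\sqrt T/\alpha$ guarantee of Chen and Rakhlin (2025) admits a polynomial improvement exactly when $K$ is polynomially smaller than $d^2$. The lower bound hides a good arm in a menu that has no Fourier correlation of degree one, two or three with a proxy for the parameter. The matching upper bound rests on a potential lemma for Gaussian smoothings of the parameter and a fourth-moment bound on an information ratio.

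## 1 Introduction

In a contextual bandit with local differential privacy (LDP), the learner sends a policy to each user and receives only a privatized report of the context, action and reward. Chen and Rakhlin (2025) analyze this problem through the Decision-Estimation Coefficient (DEC), allowing an adaptive adversary to choose the contexts. For linear rewards they obtain regret $\tilde O(d^{3/2}\sqrt T/\alpha)$ with any number of arms. They also prove a lower bound of order $d\sqrt T/\alpha$ with two arms.

We show that the number of arms decides where the truth lies between these bounds. An adversary can offer a good arm that the learner cannot recognize, but the menu is then correlated with the parameter, and private reports about the menu leak information. Additional arms dilute the leak. Two different moments of the menu limit this dilution, which produces transitions at $K=d^{2/3}$ and $K=d^2$.

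### 1.1 Contributions

Our results are expressed through the *effective number of arms*
$$\kappa=\kappa(d,K):=\min\{K,\ K^{1/4}d^{1/2},\ d\}.$$

- **Lower bound.** For $T\ge d^3/\alpha^2$, every $\alpha$-LDP algorithm has worst-case regret $\Omega\big(\frac d\alpha\sqrt{\kappa T/\log(2\kappa)}\big)$ (Section 3).
- **Upper bound.** For every $T$, an algorithm with one-bit reports has regret $\tilde O(d\sqrt{\kappa T}/\alpha)$ (Section 4). To our knowledge, no $\sqrt T$-regret bound for adaptive contexts had a coefficient below $d^{3/2}$, even with two arms.
- **A smoothed potential lemma.** Under any finitely supported prior, the total information gained about a whitened, noisy copy of the parameter with signal-to-noise ratio $\eta$ is $\tilde O(\eta d)$, even though the whitening changes every round (Lemma 6).

### 1.2 Related work

**Private contextual bandits.** Zheng et al. (2020) obtained regret of order $T^{3/4}$ under LDP. For stochastic contexts, Li et al. (2024) reached $\sqrt T$ up to a factor $\log^dT$, and Chen et al. (2025) gave an efficient algorithm with regret $\tilde O(d^{5/2}\sqrt T/\alpha)$. Richard (2026) settled the tabular case. The two bounds of Chen and Rakhlin (2025) are our starting point. We use their data-processing inequality and their reduction of vector queries to scalar ones.

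**Adaptive menus.** Without privacy, Jin (2026) showed that adaptive menus have minimax regret $\tilde\Theta(K^{1/4}\sqrt{dT})$ for $K\le d$ and $T\ge d^2$. Beyond $K=d$, only $\log K$ matters. That lower bound is the closest precedent for ours: it plants an arm correlated with the estimation error and budgets the information leaked by the menus. It relies on Gaussian posteriors, which private channels destroy. We use the coupling of Marton (1986) instead. Our menus draw on small-bias distributions (Naor and Naor, 1993) and on moment matching in statistical query lower bounds (Diakonikolas et al., 2017).

**Information ratios.** The upper bound follows the scheme of Russo and Van Roy (2018), combined with minimax duality (Lattimore and Szepesvári, 2019). As in Neu et al. (2022), information is measured about the parameter. Lemma 6 builds on the log-determinant potential for general priors of Hamidi and Bayati (2021). Decomposing a posterior along Gaussian observations is an idea from stochastic localization (Eldan, 2013). The positivity of tensor powers that we use underlies the bounds of Welch (1974).

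## 2 Overview of Results

### 2.1 Setting

We work in the model of Chen and Rakhlin (2025, Section 5.5). Let $\mathbb B^d$ be the Euclidean unit ball. A finite context space $\mathcal X$ and features $\phi:\mathcal X\times[K]\to\mathbb B^d$ are known, and $\theta\in\mathbb B^d$ is unknown. Put $\mathcal Z=\mathcal X\times[K]\times\{\pm1\}$. A channel $Q$ on $\mathcal Z$ is $\alpha$-DP if $Q(E\mid z)\le e^\alpha Q(E\mid z')$ for all $E,z,z'$. In each round $t\in[T]$:

- Given $\mathcal H_{t-1}=(\pi_s,Q_s,o_s)_{s<t}$, the learner draws a policy $\pi_t:\mathcal X\to[K]$ and an $\alpha$-DP channel $Q_t$.
- Simultaneously, the environment draws $x_t$, using $\theta$ and the earlier rounds.
- The arm $a_t=\pi_t(x_t)$ earns $r_t\in\{\pm1\}$ with mean $\langle\theta,\phi(x_t,a_t)\rangle$. The learner sees $o_t\sim Q_t(\cdot\mid x_t,a_t,r_t)$.

The minimax regret is
$$\mathfrak M_T(d,K,\alpha)=\sup_{\mathcal X,\phi}\ \inf_{\mathsf{Alg}}\ \sup_{\theta,\mathsf{Env}}\ \mathbb E\sum_{t=1}^T\max_a\langle\theta,\phi(x_t,a)-\phi(x_t,a_t)\rangle .$$
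Throughout, $K\ge2$ and $\alpha\in(0,1]$.

**Notation.** We write $\|\cdot\|$ for the Euclidean (Frobenius) norm of vectors, matrices and tensors. Set $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$ and $\mathrm{sd}(X)=\|X-\mathbb EX\|_{L^2}$. The symbols $\lesssim$, $\tilde O$ and $\tilde\Theta$ hide universal constants and fixed powers of $\log(2dT)$.

### 2.2 The minimax regret

**Theorem 1 (Minimax regret).** *If $T\ge d^3/\alpha^2$, then $\mathfrak M_T(d,K,\alpha)=\tilde\Theta(d\sqrt{\kappa T}/\alpha)$. Explicitly:*

| Number of arms | Minimax regret, up to logarithms |
|---|---|
| $2\le K\le d^{2/3}$ | $K^{1/2}\,d\,\sqrt T/\alpha$ |
| $d^{2/3}\le K\le d^2$ | $K^{1/8}\,d^{5/4}\sqrt T/\alpha$ |
| $K\ge d^2$ | $d^{3/2}\sqrt T/\alpha$ |

Theorem 1 follows from Theorems 2 and 5 below.

**Where the regimes come from.** The following heuristic is not used in the proofs. Let $\theta$ and the arms be random unit vectors, with one arm of mean reward $\beta$. Rewards reveal about $\alpha^2/d^2$ nats per round. So $\theta$ stays hidden for $d^3/\alpha^2$ rounds, provided that the menu leaks no faster.

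The second moments of the menu can be made independent of $\theta$ when $\beta^2\le K/d$. Its fourth moments leak about $\alpha^2\beta^8/K$ nats per round. These constraints and $\beta\le1$ allow $\beta^2=\kappa/d$. Presenting such menus only rarely extends the argument to longer horizons.

## 3 Lower Bound

**Theorem 2 (Regret lower bound).** *There is a universal $c>0$ such that for all $d,K,T,\alpha$,*
$$\mathfrak M_T(d,K,\alpha)\ge c\min\Big\{T\sqrt{\frac\kappa d},\ \frac d\alpha\sqrt{\frac{\kappa T}{\log(2\kappa)}}\Big\}.$$

**Key ingredients.** The first is a random menu that contains a good arm for a vector $u$, yet is nearly independent of $u$.

**Lemma 3 (Hidden arm).** *Let $n=2^k$ with $k\ge0$, and let $\beta\in(0,1]$ satisfy $\beta^2\le n/d$. There are a number $\rho\ge0.4\beta$ and a Markov kernel from $u\in\{\pm1\}^d$ to menus $y=(y_1,\dots,y_{2n})$ of vectors in $\{\pm1\}^d$, closed under negation, such that:*

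*(a) $\mathbb E[\max_a\langle y_a,w\rangle\mid u]\ge\rho\langle u,w\rangle$ for all $u$ and all $w\in\mathbb R^d$.*

*(b) If $u$ is uniform, then each $y_a$ is uniform, and for every vector-valued $f$,*
$$\mathrm{sd}\big(\mathbb E[f(y)\mid u]\big)\le\beta^4n^{-1/2}\|f(y)\|_{L^2}.$$

We apply this with $n$ the largest power of two not exceeding $\min\{K/2,d^2\}$, and set
$$\beta^2=\kappa(d,n)/d,\qquad\Lambda=\log(2n).$$
Then $\beta^2\le\min\{1,n/d\}$ and $\beta^4n^{-1/2}\le1/d$. Also $\beta^2\ge\kappa/(4d)$. Since $\kappa\ge\sqrt n$, we have $\Lambda\le2\log(2\kappa)$.

Lemma 3 needs a uniform input, whereas the learner's posterior can be complicated. The second ingredient couples the posterior to the uniform distribution.

**Lemma 4 (One hard round).** *There are a finite $\mathcal X$ and features $\phi$ with the following property. For every law $\mu$ on $\{\pm d^{-1/2}\}^d$ and every $s\in[0,1]$, there is a kernel from $\theta\sim\mu$ to $x\in\mathcal X$ such that every policy $\pi$ satisfies:*

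*(a) $\mathrm{sd}\big(\mathbb E[\ell(x,\pi(x),r)\mid\theta]\big)\le6s\sqrt\Lambda/d$ for all $\ell:\mathcal Z\to[0,1]$.*

*(b) The expected one-round regret of $\pi$ is at least*
$$s\Big[\rho\Big(\tfrac58-\sqrt{2D_{\rm KL}(\mu\|\mathrm{Unif})/d}\Big)-9\sqrt\Lambda/d\Big].$$

The proofs are in Appendix B.

## 4 Upper Bound

**Theorem 5 (Regret upper bound).** *For all $d,K,T,\alpha$, we have $\mathfrak M_T(d,K,\alpha)\lesssim d\sqrt{\kappa T}/\alpha$. Randomized response on one bit per round suffices.*

**Key ingredients.** We pass to a Bayesian problem. A fourth-moment argument controls the light-tailed part of the posterior. To control the rest, we show that a heavily smoothed parameter has a small information budget.

Fix $\lambda=(dT)^{-2}$. For a finitely supported law $\mu$ on $\mathbb B^d$, let $\Sigma_\mu=\mathrm{Cov}_\mu(\theta)+\lambda I$. Let $G\sim\mathsf N(0,I_d)$ be independent of everything else.

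**Lemma 6 (Smoothed potential).** *Let $\theta$ have a finitely supported prior on $\mathbb B^d$, and let $O_1,\dots,O_T$ be finitely valued observations. Let $\mu_t$ and $I_t$ denote the posterior and mutual information given $O_1,\dots,O_{t-1}$. For every $\eta\in(0,1]$,*
$$\mathbb E\sum_{t=1}^TI_t\big(O_t;\ \sqrt\eta\,\Sigma_{\mu_t}^{-1/2}\theta+G\big)\le\eta\,\big(2+d\log(2/\lambda)\big).$$

Information about a smoothed parameter may therefore be counted with weight $1/\eta$. Consider one round, described by a finitely supported joint law of $(\theta,x)$. Let $\mu$ be the law of $\theta$ and $\Sigma=\Sigma_\mu$. Put $k_1=\lceil\log_2d\rceil$ and
$$Y_0=\theta,\qquad Y_k=2^{-k/2}\Sigma^{-1/2}\theta+G\quad(1\le k\le k_1).$$
An *experiment* is a pair $\mathsf e=(\pi,\ell)$ of a policy and a query $\ell:\mathcal Z\to\{\pm1\}$. Let $\mathrm{reg}(\mathsf e)$ be the expected one-round regret of $\pi$, and define
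$$\mathrm{Inf}(\mathsf e)=\sum_{k=0}^{k_1}2^k\,\mathrm{sd}^2\big(\mathbb E[\ell(x,\pi(x),r)\mid Y_k]\big).$$

**Proposition 7 (Information ratio).** *For every such law of $(\theta,x)$, some distribution $\mathsf P$ over experiments satisfies*
$$\mathbb E_{\mathsf P}\,\mathrm{reg}\lesssim\sqrt{\kappa d}\,\Big(\sqrt{\mathbb E_{\mathsf P}\,\mathrm{Inf}}+\frac1{dT}\Big).$$

The proofs are in Appendix C.

## 5 Conclusion

Against adaptive contexts, private regret grows polynomially in the number of arms until $K=d^2$, and the exponent drops from $1/2$ to $1/8$ at $K=d^{2/3}$. Two questions remain. Our bounds need not match when $T<d^3/\alpha^2$. Our algorithm comes from minimax duality, and we do not know an efficient one with the same dependence on $K$.

## A Technical Tools

**Lemma A.1 (Chen and Rakhlin, 2025, Section 5.1).** *For every $\alpha$-DP channel $Q$, there is a distribution $q$ over functions $\ell:\mathcal Z\to[0,1]$ such that, for all laws $P_1,P_2$ on $\mathcal Z$,*
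$$D_{\rm KL}(Q\circ P_1\|Q\circ P_2)\le(e^\alpha-1)^2\,\mathbb E_{\ell\sim q}(\mathbb E_{P_1}\ell-\mathbb E_{P_2}\ell)^2 .$$

Take $P_1$ to be the law of $z$ given $\theta$ and $P_2$ its marginal law, and average over $\theta$. For $o\sim Q(\cdot\mid z)$ and $\alpha\le1$, this gives
$$I(\theta;o)\le3\alpha^2\sup_\ell\mathrm{sd}^2\big(\mathbb E[\ell(z)\mid\theta]\big).\tag{1}$$

**Lemma A.2 (Marton, 1986).** *Every law $\mu$ on $\{\pm1\}^d$ has a coupling with the uniform law whose expected Hamming distance is at most $\sqrt{d\,D_{\rm KL}(\mu\|\mathrm{Unif})/2}$.*

## B Proofs from Section 3

### B.1 Proof of Lemma 3

**Construction.** Draw a uniformly random map $g:[d]\to\mathbb F_2^k$, and call its fibers *blocks*. Given $g$, draw $e\in\{\pm1\}^d$ with density
$$\prod_{\text{blocks }B}\Big(1+\sin\big(\beta\textstyle\sum_{j\in B}e_j\big)\Big)$$
with respect to the uniform law. Each factor is nonnegative and has mean one.

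Index the arms by $a=(\sigma,b)\in\{\pm1\}\times\mathbb F_2^k$, and set $w_a(j)=\sigma(-1)^{\langle b,g(j)\rangle}$. Draw a uniform arm $J$ independently of $(g,e)$. All these draws are independent of $u$. With $\odot$ the coordinatewise product, let
$$v=u\odot e\odot w_J,\qquad y_a=v\odot w_a .$$
The menu is closed under negation and is a function of $(g,v)$.

Write $\chi_S(e)=\prod_{j\in S}e_j$. For a nonempty subset $S$ of a block $B$, the identity $\sin t=\mathrm{Im}\exp(\mathrm it)$ gives
$$\mathbb E[\chi_S(e)\mid g]=\mathrm{Im}\big[(\mathrm i\sin\beta)^{|S|}(\cos\beta)^{|B|-|S|}\big].\tag{2}$$
This vanishes for even $|S|$, and its modulus is at most $\beta^{|S|}$.

**Proof of (a).** The number of other coordinates in the block of $j$ is $\mathrm{Bin}(d-1,1/n)$. By (2) and Bernoulli's inequality,
$$\rho:=\mathbb Ee_j=\sin\beta\,\Big(1-\frac{1-\cos\beta}n\Big)^{d-1}\ge\sin\beta\,\Big(1-\frac{d\beta^2}{2n}\Big)\ge0.4\beta .$$
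Since $y_J=u\odot e$, we have $\mathbb E[y_J\mid u]=\rho u$. This proves (a).

**Proof of (b).** If $u$ is uniform, then $v$ is uniform and independent of $(g,e,J)$. Hence each $y_a$ is uniform. Moreover, $\mathbb E[\chi_S(u)\mid g,v]=\chi_S(v)\gamma_S(g)$, where
$$\gamma_S(g)=\mathbb E[\chi_S(e)\mid g]\cdot\mathbf 1\Big\{|S|\text{ is even and }\textstyle\sum_{j\in S}g(j)=0\Big\}.$$
For $|S|=2$, the indicator forces $S$ into a single block, so $\gamma_S=0$ by (2). Thus $\gamma_S=0$ whenever $1\le|S|\le3$.

For $|S|\ge4$, the indicator has mean at most $1/n$, and independence across blocks gives $|\gamma_S|\le\beta^{|S|}$. So $\mathbb E\gamma_S^2\le\beta^8/n$ for every nonempty $S$.

It suffices to treat scalar $f$. Let $\hat f_g(S)$ be its Fourier coefficients as a function of $v$. Parseval's identity and Cauchy–Schwarz yield
$$\mathrm{sd}^2\big(\mathbb E[f\mid u]\big)=\sum_{S\ne\emptyset}\big(\mathbb E_g[\gamma_S(g)\hat f_g(S)]\big)^2\le\frac{\beta^8}n\sum_S\mathbb E_g\hat f_g(S)^2=\frac{\beta^8}n\,\mathbb Ef^2 .\qquad\square$$

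### B.2 Proof of Lemma 4

**Construction.** Let $\mathcal N$ be a finite $1/(8\sqrt d)$-net, in operator norm, of the set of orthogonal projections on $\mathbb R^d$. The space $\mathcal X$ contains a null context, whose features are all zero. It also contains every pair $(\tilde P,y)$ with $\tilde P\in\mathcal N$ and $y$ a menu, with features
$$\phi((\tilde P,y),a)=\tilde Py_a/\sqrt d .$$
Arms beyond the first $2n$ copy the first arm.

Given $\mu$, let $\Gamma=\mathbb E_\mu\theta\theta^\top$, which has trace one. Let $P$ project onto its eigenspaces with eigenvalue at most $16/d$. Then $\mathrm{rank}(I-P)\le d/16$. A nearest point $\tilde P\in\mathcal N$ satisfies $\|\Gamma^{1/2}\tilde P\|_{\rm op}\le5/\sqrt d$.

Given $\theta$, draw $u$ from the coupling of Lemma A.2 applied to $\sqrt d\,\theta$, so that $u$ is marginally uniform. Then draw $y$ from $u$ by Lemma 3. Present $(\tilde P,y)$ with probability $s$, and the null context otherwise. The quantities in (a) and (b) are proportional to $s$, so we may take $s=1$.

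**The learner's reward.** Fix $\pi$ and a function $\psi(y)\in[-1,1]$. Set $f(y)=\psi(y)y_{\pi(x)}/\sqrt d$, so that $\|f\|\le1$. For a unit vector $w$, each $\langle w,y_a\rangle$ is $1$-sub-Gaussian. As the menu is closed under negation,
$$\langle w,\mathbb Ef\rangle\le\mathbb E\max_a\langle w,y_a\rangle/\sqrt d\le\sqrt{2\Lambda/d}.$$
We have $\mathbb E[\psi r\mid\theta]=\mathbb E\big[\langle\mathbb E[f\mid u],\tilde P\theta\rangle\mid\theta\big]$. Lemma 3(b) therefore gives
$$\|\mathbb E[\psi r\mid\theta]\|_{L^2}\le\|\Gamma^{1/2}\tilde P\,\mathbb Ef\|+\mathrm{sd}(\mathbb E[f\mid u])\le\frac{5\sqrt{2\Lambda}+1}d\le\frac{9\sqrt\Lambda}d.\tag{3}$$

**Proof of (a).** Write $\ell(x,\pi(x),r)=\ell_0(y)+r\ell_1(y)$, where $|\ell_0|\le1$ and $|\ell_1|\le1/2$. By Jensen's inequality and Lemma 3(b), $\mathrm{sd}(\mathbb E[\ell_0\mid\theta])\le1/d$. By (3), the second term contributes at most $4.5\sqrt\Lambda/d$. The sum is at most $6\sqrt\Lambda/d$.

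**Proof of (b).** By (3) with $\psi=1$, the policy earns at most $9\sqrt\Lambda/d$ in expectation. By Lemma 3(a), the best arm earns at least $\rho\,\mathbb E\langle u,\tilde P\theta\rangle/\sqrt d$. Lemma A.2 gives
$$\mathbb E\langle u,\theta\rangle/\sqrt d\ge1-\sqrt{2D_{\rm KL}(\mu\|\mathrm{Unif})/d}.$$
Inserting $P$ loses at most $\|(I-P)u\|_{L^2}/\sqrt d\le1/4$. Replacing $P$ by $\tilde P$ loses at most $1/8$. $\square$

### B.3 Proof of Theorem 2

Since $\beta\ge d^{-1/2}$ and $\Lambda\le\log(2d^2)$, there is a universal $d_0$ such that $9\sqrt\Lambda/d\le\beta/40$ for $d\ge d_0$. For $d<d_0$, the theorem follows from the two-armed lower bound $\Omega(\min\{d\sqrt T/\alpha,\,T/\sqrt d\})$ of Chen and Rakhlin (2025, Appendix I).

Assume $d\ge d_0$ and fix an algorithm. Draw $\theta$ uniformly from $\{\pm d^{-1/2}\}^d$. In round $t$, the environment computes the posterior $\mu_t$ of $\theta$ given $\mathcal H_{t-1}$. It then draws $x_t$, with fresh randomness, from the kernel of Lemma 4 for $\mu_t$ and
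$$s=\min\big\{1,\ d^{3/2}/(30\alpha\sqrt{T\Lambda})\big\}.$$
Given $\mathcal H_{t-1}$, the pair $(\pi_t,Q_t)$ is independent of $(\theta,x_t)$. The chain rule, (1) and Lemma 4(a) imply
$$\mathbb E\,D_{\rm KL}(\mu_t\|\mathrm{Unif})=I(\theta;\mathcal H_{t-1})\le108\,T\alpha^2s^2\Lambda/d^2\le d/8 .$$
By Lemma 4(b) and Jensen's inequality, each round has expected regret at least
$$s(\rho/8-9\sqrt\Lambda/d)\ge s\beta/40.$$
Some fixed $\theta$ therefore has expected regret at least $Ts\beta/40$. Substituting $\beta^2\ge\kappa/(4d)$ and $\Lambda\le2\log(2\kappa)$ finishes the proof. $\square$

## C Proofs from Section 4

### C.1 Proof of Lemma 6

For $M\succeq0$, call $M^{1/2}\theta+G$ an observation of precision $M$, and let $J_\mu(M)$ be its mutual information with $\theta\sim\mu$. Two observations of precisions $M$ and $M'$ with independent noises are equivalent, by sufficiency, to one of precision $M+M'$. Subadditivity and the Gaussian capacity bound give
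$$0\le J_\mu(M+M')-J_\mu(M)\le J_\mu(M')\le\tfrac12\mathrm{tr}(M'\Sigma_\mu).\tag{4}$$
Define
$$F_\mu(M)=\eta^{-1}J_\mu(\eta M)+\tfrac12\mathrm{tr}(M\Sigma_\mu)-\log\det M,\qquad\Psi(\mu)=\min_{M\succ0}F_\mu(M).$$
The minimum is attained, because $F_\mu$ is continuous by (4) and is at least $\frac\lambda2\mathrm{tr}M-\log\det M$. This lower bound and the choice $M=I$ also show that
$$-d\log(2/\lambda)\le\Psi(\mu)\le\mathrm{tr}\,\Sigma_\mu\le2 .$$

Let $M$ minimize $F_{\mu_t}$. Perturbing $M$ in a direction $M'\succeq0$ and using (4) gives $\mathrm{tr}(M'\Sigma_{\mu_t})\ge\mathrm{tr}(M'M^{-1})$. Hence $M\succeq\Sigma_{\mu_t}^{-1}$.

Let $Y$ be an observation of precision $\eta M$. Given $\theta$ and the past, it is independent of $O_t$. The chain rule therefore yields
$$J_{\mu_t}(\eta M)-\mathbb E_tJ_{\mu_{t+1}}(\eta M)=I_t(O_t;Y).$$
Also $\mathbb E_t\Sigma_{\mu_{t+1}}\preceq\Sigma_{\mu_t}$. Bounding $\Psi(\mu_{t+1})$ by $F_{\mu_{t+1}}(M)$, we obtain
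$$\Psi(\mu_t)-\mathbb E_t\Psi(\mu_{t+1})\ge\eta^{-1}I_t(O_t;Y)\ge\eta^{-1}I_t\big(O_t;\sqrt\eta\,\Sigma_{\mu_t}^{-1/2}\theta+G\big).$$
The last step is data processing: an observation of smaller precision can be simulated from $Y$. Summing over $t$ proves the lemma. $\square$

### C.2 Proof of Proposition 7

Let $a^\star$ be an optimal arm for $(\theta,x)$, with a fixed tie-breaking rule, and let $p_a(x)=\mathbb P(a^\star=a\mid x)$. Thompson sampling plays $\hat a\sim p(x)$. Denote its expected regret by $\mathrm{reg}_{\rm TS}$.

Let $\mathsf P$ maximize $\mathbb E_{\mathsf P}\mathrm{Inf}$ subject to $\mathbb E_{\mathsf P}\mathrm{reg}\le3\,\mathrm{reg}_{\rm TS}$, and put
$$\varepsilon=\sqrt{\mathbb E_{\mathsf P}\mathrm{Inf}}+\sqrt\lambda .$$
Write $\bar\theta=\mathbb E\theta$, $\Delta=\theta-\bar\theta$ and $\phi_a=\phi(x,a)$. We often suppress the dependence on $x$. Both $a^\star$ and $\hat a$ have conditional law $p(x)$ given $x$, so $\mathrm{reg}_{\rm TS}=\mathbb E\langle\phi_{a^\star}-\phi_{\hat a},\Delta\rangle$. It is thus enough to show that
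$$\mathbb E|\langle\phi_A,\Delta\rangle|\lesssim\sqrt{\kappa d}\,\varepsilon\qquad\text{for }A\in\{a^\star,\hat a\}.\tag{5}$$

#### C.2.1 Consequences of the choice of $\mathsf P$

**Lemma C.1.** *Let $z_a(x)$ be Euclidean vectors with $\sum_ap_a\|z_a\|^2\le1$ for every $x$, and let $\psi:\mathcal Z\to[-1,1]$. Under Thompson sampling, for $0\le k\le k_1$,*
$$\mathrm{sd}\big(\mathbb E[z_{\hat a}\,\psi(x,\hat a,r)\mid Y_k]\big)\lesssim2^{-k/2}\varepsilon .$$

*Proof.* Let $q$ be a randomized policy and let $s\in(0,1]$ satisfy $sq\le2p$ pointwise. Let $\ell:\mathcal Z\to[-1,1]$, and consider the following random experiment. With probability $s$, draw $\pi(x)\sim q(x)$ for each $x$, and independently draw a $\pm1$-valued query with mean $\ell$. Otherwise draw $\pi(x)\sim p(x)$ and use a constant query.

Regret is pointwise nonnegative, so this experiment has expected regret at most $3\,\mathrm{reg}_{\rm TS}$. By maximality of $\mathsf P$ and convexity of the variance,
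$$s\,2^k\,\mathrm{sd}^2(\mathbb E_q[\ell\mid Y_k])\le\varepsilon^2.$$

Next let $f$ be vector-valued with $\|f\|\le1$. For a standard Gaussian vector $w$, put $\ell_w=\|f\|\,\mathrm{sign}\langle w,f\rangle$. Then $\mathbb E_w[w\ell_w]=\sqrt{2/\pi}\,f$. Apply Bessel's inequality $\|\mathbb E_w[wF(w)]\|^2\le\mathbb E_wF(w)^2$ to $F(w)=\mathbb E_q[\ell_w\mid Y_k]-\mathbb E_q\ell_w$. This gives
$$\mathrm{sd}(\mathbb E_q[f\mid Y_k])\le\sqrt{\pi/2}\;s^{-1/2}\,2^{-k/2}\varepsilon.\tag{6}$$

Finally, let $L_0(x)=\{a:\|z_a\|\le2\}$ and $L_j(x)=\{a:2^j<\|z_a\|\le2^{j+1}\}$ for $j\ge1$. Then $p(L_j)\le4^{-j}$. Apply (6) with
$$s=4^{-j},\qquad q=4^jp\,\mathbf 1_{L_j}+\big(1-4^jp(L_j)\big)p,\qquad f=2^{j-1}(p/q)\,\mathbf 1_{L_j}\,z\psi,$$
where $0/0=0$. Here $sq\le2p$ and $\|f\|\le1$. So each level contributes at most $\sqrt{2\pi}\,2^{-k/2}\varepsilon$ to the desired standard deviation.

The levels $j\ge j_0\ge1$ together contribute at most $2^{-j_0}$, since $\sum_ap_a\|z_a\|\mathbf 1\{\|z_a\|>2^{j_0}\}\le2^{-j_0}$. Choose $j_0=O(\log(2dT))$ with $2^{-j_0}\le2^{-k_1/2}\sqrt\lambda$. $\square$

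**Lemma C.2.** *(a) Every square-integrable, tensor-valued function $\Phi$ of $(\theta,G)$ satisfies*
$$\mathbb E\|\mathbb E[\Phi\mid x]-\mathbb E\Phi\|\lesssim\varepsilon\|\Phi\|_{L^2}.$$

*(b) Let $m\ge1$. Suppose $z_a(x)\in\mathbb R^d$ satisfy $\sum_ap_a\|z_a\|^2\le1$ and $\sum_ap_az_az_a^\top\preceq I/m$ for every $x$. Put $B(x)=\sum_ap_az_a\phi_a^\top$, $B_\theta=\mathbb E[B\mid\theta]$ and $\bar B=\mathbb EB$. Then, for $0\le k\le k_1$,*
$$\mathrm{sd}(B_\theta\Delta)\lesssim\varepsilon,\qquad\|\bar B\,\mathbb E[\Delta\mid Y_k]\|_{L^2}\lesssim(2^{-k/2}+m^{-1/2})\varepsilon,\qquad\|\bar B\Sigma^{1/2}\|\lesssim\varepsilon .$$

*Proof.* (a) Let $z(x)$ be a unit tensor in the direction of $\mathbb E[\Phi\mid x]-\mathbb E\Phi$. The left side equals $\mathbb E\langle\mathbb E[z\mid\theta]-\mathbb Ez,\Phi\rangle$. Apply Cauchy–Schwarz and Lemma C.1 with $\psi=1$ and $k=0$.

(b) Lemma C.1 with $\psi=(r-\langle\bar\theta,\phi_a\rangle)/2$ gives $\mathrm{sd}(\mathbb E[B_\theta\Delta\mid Y_k])\lesssim2^{-k/2}\varepsilon$. The case $k=0$ is the first claim.

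Next,
$$\|B\|^2\le\Big\|\sum_ap_az_az_a^\top\Big\|_{\rm op}\sum_ap_a\|\phi_a\|^2\le1/m.$$
Lemma C.1 applied to $\sqrt m\,B(x)$ gives $\|B_\theta-\bar B\|_{L^2}\lesssim\varepsilon/\sqrt m$. Apply the $L^2$-contraction $X\mapsto\mathbb E[X\mid Y_k]-\mathbb EX$ to the identity $\bar B\Delta=B_\theta\Delta-(B_\theta-\bar B)\Delta$. Since $\mathbb E\Delta=0$ and $\|\Delta\|\le2$, the second claim follows.

The third claim follows from the second with $k=0$, because $\|\bar B\Sigma^{1/2}\|^2=\mathbb E\|\bar B\Delta\|^2+\lambda\|\bar B\|^2$. $\square$

#### C.2.2 The low-rank part of the menu

Set $m=\lceil\kappa\rceil\le d$, $\xi=\Sigma^{-1/2}\Delta$ and $c_a=\Sigma^{1/2}\phi_a$. Then $\langle\phi_a,\Delta\rangle=\langle c_a,\xi\rangle$ and $\mathbb E\xi\xi^\top\preceq I$.

Let $C(x)=\sum_ap_ac_ac_a^\top$, let $\Pi(x)$ project onto its top $m$ eigenvectors, and put $N=(\Pi C)^{1/2}$. Write $N^+$ for the pseudoinverse. The vectors $z_a=m^{-1/2}N^+c_a$ satisfy the hypotheses of Lemma C.2(b), with $B\Sigma^{1/2}=m^{-1/2}N$. Hence
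$$\mathbb E\,\mathrm{tr}N\le\sqrt d\,\|\mathbb EN\|\lesssim\sqrt{md}\,\varepsilon,\qquad\mathbb E\,\xi^\top N\xi=\sqrt m\,\mathbb E\langle\xi,B_\theta\Delta\rangle\lesssim\sqrt{md}\,\varepsilon.\tag{7}$$
The second bound uses $\mathbb E\xi=0$ and $\|\xi\|_{L^2}\le\sqrt d$. Since $\mathbb E[c_A^\top N^+c_A\mid x]=\mathrm{tr}N$, Cauchy–Schwarz gives
$$\mathbb E|\langle\Pi c_A,\xi\rangle|\le(\mathbb E\,\mathrm{tr}N)^{1/2}(\mathbb E\,\xi^\top N\xi)^{1/2}\lesssim\sqrt{\kappa d}\,\varepsilon .$$

If $\kappa=\min\{K,d\}$, then $\Pi c_A=c_A$ almost surely and (5) is proved. From now on, $\kappa=K^{1/4}d^{1/2}<K$, which implies $K>d^{2/3}$ and $m>d^{2/3}$. With $b_a=\Sigma^{-1/2}(I-\Pi)c_a$, it remains to show that
$$\mathbb E|\langle b_A,\Delta\rangle|\lesssim K^{1/8}d^{3/4}\varepsilon.\tag{8}$$

#### C.2.3 Decomposing the remainder

Let $C'=(I-\Pi)C$, and define
$$\omega(x)=\big(\mathrm{tr}\,C'+m\|C'\|_{\rm op}\big)^{1/2},\qquad W=\mathbb E[C'/\omega].$$
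The vectors $(I-\Pi)c_a/\omega$ satisfy the hypotheses of Lemma C.2(b), now with $\bar B\Sigma^{1/2}=W$. In particular, $\|W\|\lesssim\varepsilon$. Since $\mathrm{tr}N\ge m\|C'\|_{\rm op}^{1/2}$, we also have
$$\omega\le\mathrm{tr}\,C'/\omega+(m\|C'\|_{\rm op})^{1/2}\le\mathrm{tr}\,C'/\omega+\mathrm{tr}N/\sqrt m.$$
Together with (7), this yields
$$\mathrm{tr}\,W\lesssim\sqrt d\,\varepsilon,\qquad\mathbb E\omega\lesssim\sqrt d\,\varepsilon.\tag{9}$$

**Decomposing the parameter.** Let $k_0=\lceil\log_2m\rceil\le k_1$. Write $\Delta=\sum_{k=0}^{k_0}\Delta_k$, where
$$\Delta_k=\mathbb E[\theta\mid Y_k]-\mathbb E[\theta\mid Y_{k+1}]\quad(k<k_0),\qquad\Delta_{k_0}=\mathbb E[\theta\mid Y_{k_0}]-\bar\theta .$$
Put $\xi_k=\Sigma^{-1/2}\Delta_k$. Jensen's inequality, Lemma C.2(b) and $2^{k_0}\le2m$ give
$$\|\Delta_k\|\le2,\qquad\mathbb E\xi_k\xi_k^\top\preceq4I,\qquad\|W\xi_k\|_{L^2}\lesssim2^{-k/2}\varepsilon.\tag{10}$$
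The residual $\xi-\mathbb E[\xi\mid Y_k]$ is zero for $k=0$, and equals $2^{k/2}(\mathbb E[G\mid Y_k]-G)$ for $k\ge1$. For $k<k_0$, the vector $\xi_k$ is a difference of two consecutive residuals. Therefore
$$\mathbb E\langle w,\xi_k\rangle^4\lesssim4^k\|w\|^4\qquad(k<k_0,\ w\in\mathbb R^d).\tag{11}$$

**Decomposing the arms.** Since $C'\preceq C$, we have $\sum_ap_ab_ab_a^\top\preceq\sum_ap_a\phi_a\phi_a^\top$, and so $\sum_ap_a\|b_a\|^2\le1$. Let
$$M=\Sigma^{-1/2}W\Sigma^{-1/2}=\mathbb E[b_Ab_A^\top/\omega].$$
As $\mathrm{tr}\,W\le\mathbb E\sqrt{\mathrm{tr}\,C}\le\sqrt2$, the eigenvalues of $M$ are at most $\sqrt2/\lambda$.

Let $P_0$ be the spectral projection of $M$ for eigenvalues at most $\sqrt\lambda$. By Cauchy–Schwarz, (9) and $\sqrt\lambda\le\varepsilon$,
$$\mathbb E|\langle P_0b_A,\Delta\rangle|\le2\big(\mathbb E\omega\cdot\mathrm{tr}(P_0M)\big)^{1/2}\lesssim d^{3/4}\varepsilon .$$
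The remaining eigenvalues fall into $O(\log(2dT))$ disjoint intervals $(\nu,2\nu]$. Fix one, with spectral projection $P$, and fix $k\le k_0$. To obtain (8), it suffices to prove
$$\mathbb E|\langle Pb_A,\Delta_k\rangle|\lesssim K^{1/8}d^{3/4}\varepsilon.\tag{12}$$

#### C.2.4 The fourth-moment argument

Inverting $M$ on the range of $P$, define
$$\hat b_a=M^{-1/2}Pb_a,\qquad\zeta=PM^{1/2}\Delta_k,\qquad h(x)=\Big(\sum_ap_a\|\hat b_a\|^2\Big)^{1/2}.$$
Then $\langle Pb_A,\Delta_k\rangle=\langle\hat b_A,\zeta\rangle$, and $\mathbb E[h^2/\omega]=\mathrm{rank}P\le d$. Using (9) and (10),
$$h\le\nu^{-1/2},\qquad\|\zeta\|\le3\sqrt\nu,\qquad\mathbb Eh\le(d\,\mathbb E\omega)^{1/2}\lesssim d^{3/4}\varepsilon^{1/2}.\tag{13}$$

Let $e_a(x)$ be a unit vector in the direction of $\hat b_a$, and let $V=\langle e_A,\zeta\rangle$. Since $\mathbb E[\|\hat b_A\|^2\mid x]=h^2$, Cauchy–Schwarz gives $\mathbb E|\langle\hat b_A,\zeta\rangle|\le(\mathbb Eh)^{1/2}(\mathbb E[hV^2])^{1/2}$. So (12) follows from
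$$\mathbb E[hV^2]\lesssim K^{1/4}d^{3/4}\varepsilon^{3/2}.\tag{14}$$

By Lemma C.2(a) and (13), every square-integrable function $\Phi$ of $(\theta,G)$ satisfies
$$\mathbb E\big[h\,\|\mathbb E[\Phi\mid x]\|\big]\lesssim d^{3/4}\varepsilon^{1/2}\|\mathbb E\Phi\|+\varepsilon\nu^{-1/2}\|\Phi\|_{L^2}.\tag{15}$$
Put $\tau=K^{1/8}\varepsilon^{1/2}$. Suppose $S$ is a function of $(\theta,G)$ with $0\le S\le\|\zeta\|$ and $\mathbb ES^2\lesssim\tau^2$. Then $\|S^2\|_{L^2}\lesssim\sqrt\nu\,\tau$, and (15) gives
$$\mathbb E[hS^2]\lesssim d^{3/4}\varepsilon^{1/2}\tau^2+\varepsilon\tau\lesssim K^{1/4}d^{3/4}\varepsilon^{3/2}.\tag{16}$$

**Case 1: $k=k_0$.** By (10) and $m,K>d^{2/3}$,
$$\mathbb E\|\zeta\|^2\le\mathbb E\langle\xi_k,W\xi_k\rangle\lesssim\sqrt{d/m}\;\varepsilon\le d^{1/6}\varepsilon\le\tau^2 .$$
Since $|V|\le\|\zeta\|$, (14) follows from (16) with $S=\|\zeta\|$.

**Case 2: $k<k_0$.** Let $D=d^{1/4}\varepsilon^{1/2}$ and
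$$R=1+\|\zeta\|/D+2^{k/2}\|W\xi_k\|/\varepsilon .$$
We have $\mathbb E\|\zeta\|^2\le4\,\mathrm{tr}\,W\lesssim D^2$. With (10), this gives $\mathbb ER^2\lesssim1$. Setting $S=\min\{\|\zeta\|,\tau R\}$, we have pointwise
$$V^2\le S^2+\frac{V^4}{\tau^2R^2}.$$
The first term is covered by (16).

For the second term, let $\Phi=\zeta^{\otimes4}/R^2$ and $\Phi_a=\mathbb E[\mathbf 1\{A=a\}\Phi\mid x]$. Fourth tensor powers have nonnegative inner products, so $\langle\Phi_a,\Phi_{a'}\rangle\ge0$ for all $a,a'$. Consequently,
$$\mathbb E[V^4/R^2\mid x]=\sum_a\langle e_a^{\otimes4},\Phi_a\rangle\le\Big(K\sum_a\|\Phi_a\|^2\Big)^{1/2}\le\sqrt K\,\|\mathbb E[\Phi\mid x]\|.\tag{17}$$

We bound the two norms in (15). First, $\|\Phi\|=\|\zeta\|^4/R^2\le3\sqrt\nu\,D^3R$, so $\|\Phi\|_{L^2}\lesssim\sqrt\nu\,D^3$.

Second, let $(\xi_k',R')$ be an independent copy of $(\xi_k,R)$. The map $P^{\otimes4}$ is a contraction, and $R\ge1$. Applying (11) conditionally on the copy, we get
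$$\|\mathbb E\Phi\|^2\le\mathbb E\frac{\langle\xi_k,W\xi_k'\rangle^4}{R^2R'^2}\lesssim4^k\,\mathbb E\frac{\|W\xi'_k\|^4}{R'^2}\le\varepsilon^4\,\mathbb ER'^2\lesssim\varepsilon^4 .$$
Combining (15) and (17),
$$\mathbb E\Big[\frac{hV^4}{\tau^2R^2}\Big]\lesssim\frac{\sqrt K}{\tau^2}\big(d^{3/4}\varepsilon^{5/2}+\varepsilon D^3\big)=2K^{1/4}d^{3/4}\varepsilon^{3/2}.$$
This proves (14), and hence (12), (8) and (5). $\square$

### C.3 Proof of Theorem 5

**Reduction to a Bayesian problem.** Fix $\mathcal X$ and $\phi$. Let $\Theta$ be a $T^{-2}$-net of $\mathbb B^d$ with $\log|\Theta|\le d\log(3T^2)$. Replace $\theta$ by a nearest net point, while keeping the rule that selects the contexts. The two trajectories can be coupled to agree except with probability $1/(2T)$, and the expected regret changes by at most $3$. So we may assume $\theta\in\Theta$.

We restrict the learner to experiments $(\pi_t,\ell_t)$ reported by randomized response. That is, $o_t\in\{\pm1\}$ has mean $c_\alpha\ell_t(x_t,a_t,r_t)$, where $c_\alpha=\tanh(\alpha/2)\ge\alpha/3$. This channel is $\alpha$-DP.

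The learner now has finitely many deterministic strategies. By the minimax theorem, it suffices to bound the Bayes regret under an arbitrary finitely supported prior on pairs $(\theta,\mathsf{Env})$.

**The Bayesian learner.** In round $t$, apply Proposition 7 to the law of $(\theta,x_t)$ given the learner's history, and draw $\mathsf e_t$ from the resulting distribution. Given that history, $\mathsf e_t$ is independent of $(\theta,x_t)$.

Put $O_t=(\mathsf e_t,o_t)$, and let $Y_{t,k}$ and $\mathrm{Inf}_t$ be the corresponding objects from Section 4. Pinsker's inequality, applied conditionally on $\mathsf e_t$, gives
$$\frac{c_\alpha^2}2\,\mathbb E_t\,\mathrm{Inf}_t(\mathsf e_t)\le\sum_{k=0}^{k_1}2^kI_t(O_t;Y_{t,k}).$$
Sum over $t$ and take expectations. The terms with $k=0$ total at most $\log|\Theta|$ by the chain rule. For each $k\ge1$, the terms total at most $2+d\log(2/\lambda)$, by Lemma 6 with $\eta=2^{-k}$. Therefore $\sum_t\mathbb E\,\mathrm{Inf}_t(\mathsf e_t)\lesssim d/\alpha^2$.

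By Proposition 7 and Cauchy–Schwarz, the Bayes regret is
$$\lesssim\sqrt{\kappa d}\,\Big(\sqrt{Td/\alpha^2}+1\Big)\lesssim\frac{d\sqrt{\kappa T}}\alpha.\qquad\square$$
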